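# Optimal Stability Bounds for Kernel Feature Extraction Based on a Quartic Effective Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Features chosen on a training set tend to look better on that set than on new data. Dhanjal, Gunn, and Shawe-Taylor bounded this effect for the cumulative square covariance of kernel features, given a radius for the data and a norm bound for the projection. We prove a bound which needs neither, and which makes no moment assumption. Its complexity term is an effective dimension, computed from the kernel matrix by a concave maximization. The bound implies the earlier one up to an absolute constant, and its dependence on the norm of the projection drops from linear to a smaller power, or to a polylogarithm, when the spectrum decays. The effective dimension is at most twice the one used in local Rademacher analysis and can be of the order of its square root. We also prove a matching lower bound for every bounded distribution, so the effective dimension determines the uniform generalization gap up to absolute constants. For two sparse methods, we obtain a norm-free bound with the best possible leading constant.

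**Index Terms**—Kernel methods, feature extraction, partial least squares (PLS), generalization bounds, effective dimension.

## 1 Introduction

Feature extraction is usually carried out on the same examples that are later used to judge the features. One therefore needs to know how much of the measured quality will survive on a test set. For a general framework containing kernel Principal Components Analysis (KPCA), kernel PLS, Sparse Maximal Alignment (SMA), and Sparse Maximal Covariance (SMC), Dhanjal et al. [1, Theorem 5.5] gave a lower bound on the expected cumulative square covariance.

Their bound is linear in a norm of the projection which must be fixed in advance, although the projection involves a matrix inverse that the algorithms do not control. It also uses the radius of the data, which weakened it in one of the experiments of [1]. Finally, it sees the spectrum of the data only through a trace.

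We identify the quantity which governs this problem. Theorem 4.2 bounds the gap between training and test performance by an empirical effective dimension, for any distribution and all projections at once. Theorem 5.2 shows that the same dimension bounds the gap from below. The lower bound holds for each distribution covered by [1], throughout the range in which the bound of [1] is informative. The gain over existing localized bounds comes from using the fact that cumulative square covariance is a *positive semidefinite* quadratic form.

Section 2 reviews earlier bounds and the tools we borrow. Section 3 develops the effective dimension. The upper and lower bounds are proved in Sections 4 and 5, Section 6 specializes them, and Section 7 concludes.

## 2 Stability Bounds for Feature Extraction

Let $(x_i,y_i)$, $i=1,\dots,\ell$, be independent copies of a labeled example $(x,y)$, and let $\phi$ map into a separable real Hilbert space. Write $z=y\phi(x)$ and $S=(z_1,\dots,z_\ell)$, and let $S^{-i}$ omit $z_i$. Primes denote adjoints, $\|\cdot\|_F$ is the Frobenius (Hilbert-Schmidt) norm, and $X_+$, $X_-$ are the positive and negative parts of a self-adjoint $X$. Let $\hat K_{ij}=(z_i'z_j)^2$.

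For a projection matrix $W$ with finitely many columns in the feature space, define

$$f(z)=\|W'z\|^2,\qquad c=\|WW'\|_F,\qquad \omega=\Big(\sum_{i=1}^\ell f(z_i)^2\Big)^{1/2}.$$

The function $f$ is the cumulative square covariance of [1]. Its sample mean is $\hat{\mathbb E}[f]$, written there as $\mathrm{tr}(T'\tilde YT)/\ell$. Its mean $\mathbb E[f]$ on a new example, with $W$ held fixed, may be infinite.

### 2.1 Earlier Results

Suppose that $\|z\|\le R$ and that $c\le c_0$ for a fixed $c_0$. Theorem 5.5 of [1] states that, with probability at least $1-\delta$,

$$\mathbb E[f]\ge\hat{\mathbb E}[f]-\frac{2c_0}{\ell}\sqrt{\mathrm{tr}(\hat K)}-3c_0R^2\sqrt{\frac{\ln(2/\delta)}{2\ell}}.\tag{1}$$

As in the analysis of KPCA in [2], the proof regards $f$ as a linear function of $zz'$. Local Rademacher theory [3], applied to KPCA in [4], refines this approach. At the scale $\rho=\omega/c$, its complexity term is of order $\omega\sqrt{n_\rho}/\ell$, where

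$$n_\rho=\mathrm{tr}\big(\hat K(\hat K+\rho^2I)^{-1}\big),\tag{2}$$

and there is a remainder depending on $c_0R^2$. This is the closest earlier approach to ours. The quantity (2) measures all quadratic forms, including indefinite ones.

Other bounds use different information. Supervised KPCA is studied in [5]. Bounds for smooth losses [6] and empirical operator Bernstein inequalities [7] assume bounded data and lead to penalties involving $\|W\|_F^2$. They can be preferable for projections of low rank, and we do not claim to dominate them there. Relative deviation bounds [8] allow unbounded functions, at the price of a combinatorial dimension of the class. Sample compression was applied to sparse KPCA in [9].

Several ideas in our proofs have precedents. Positive semidefiniteness is known to regularize trace regression under conditions on the design [10]. Reweighting a sample to control its second moment is standard in robust estimation [11], [12]. Barrier potentials were used for sparsification in [13] and for covariance estimation in [14]. The weights in Section 3.2 are a ridge version of the $\ell_4$ Lewis weights [15]. Lemma 5.1 is in the spirit of the comparison theorems of [16].

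### 2.2 Tools

**Theorem 2.1 ([17, Theorems 6.7 and 6.12]).** *Let $Z$ be a bounded function of independent variables $z_1,\dots,z_\ell$, and let $t>0$.*

1. *If $Z_i$ is the infimum of $Z$ over its $i$th argument and $\sum_i(Z-Z_i)^2\le1$, then $P(Z>\mathbb EZ+t)\le e^{-t^2/2}$.*
2. *If $Z\ge0$ and there are functions $Z_i$, not depending on $z_i$, with $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$, then $P(Z<\mathbb EZ-t\sqrt{\mathbb EZ})\le e^{-t^2/2}$.*

**Theorem 2.2 (Heinävaara [18]).** *Let $\varphi:\mathbb R\to\mathbb R$ be smooth with $\varphi'''\ge0$, and let $T$ and $V\succeq0$ be symmetric matrices. Then $t\mapsto\mathrm{tr}\,\varphi(T+tV)$ has a nonnegative third derivative.*

We also use samples $S_N$ whose size $N$ is an independent Poisson variable of mean $\ell$. For nonnegative $\psi$, symmetric in the sample, the relation $nP(N=n)=\ell P(N=n-1)$ gives Mecke's identity

$$\mathbb E\sum_{i\le N}\psi(z_i,S_N^{-i})=\ell\,\mathbb E\,\psi(z,S_N),\tag{3}$$

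where $z$ is independent of $S_N$.

## 3 An Effective Dimension

**Definition 3.1.** *For $\rho>0$, the quartic effective dimension of $S$ is*

$$d_\rho(S)=\min_A\Big\{\|I-A\|_F^2+\frac1{\rho^2}\sum_{i=1}^\ell\|Az_i\|^4\Big\},\tag{4}$$

*where $A$ ranges over self-adjoint operators. We write $D_\rho=\mathbb E\,d_\rho(S)$.*

One can view $A$ as a soft deflation: the first term counts the directions removed, and the second measures what remains. If $Q$ projects onto the orthogonal complement of any $r$-dimensional subspace, which may depend on $S$, then

$$d_\rho\le r+\rho^{-2}\sum_i\|Qz_i\|^4.\tag{5}$$

In particular, $d_\rho\le\mathrm{tr}(\hat K)/\rho^2$, and $d_\rho$ is at most the rank of the sample.

### 3.1 Dual Form

For a self-adjoint $X$ of finite rank with $I+X\succ0$, let $g(X)=\mathrm{tr}(X(I+X)^{-1})$.

**Lemma 3.2.** *For self-adjoint $A$,*

$$g(X)\le\|I-A\|_F^2+\mathrm{tr}(AXA),$$

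*with equality at $A=(I+X)^{-1}$. If $0\preceq A\preceq I$, one may add $\|X_-\|_F^2$ to the left side.*

**Proof.** For a unit eigenvector $e$ of $X$ with eigenvalue $\xi$,

$$\|(I-A)e\|^2+\xi\|Ae\|^2-\frac{\xi}{1+\xi}=(1+\xi)\Big\|Ae-\frac e{1+\xi}\Big\|^2.$$

If $\xi<0$ and $\|Ae\|\le1$, the right side is at least $\xi^2/(1+\xi)\ge\xi^2$. Sum over an eigenbasis. □

**Lemma 3.3.** *With $X_b=\rho^{-1}\sum_ib_iz_iz_i'$,*

$$d_\rho(S)=\max_{b\ge0}\big\{g(X_b)-\|b\|^2/4\big\}.\tag{6}$$

*Moreover, $P(\sqrt{d_\rho}<\sqrt{D_\rho}-t)\le e^{-t^2/2}$ for $t>0$.*

**Proof.** Put $a_i=\|Az_i\|^2/\rho$. By Lemma 3.2,

$$g(X_b)-\|b\|^2/4\le\|I-A\|_F^2+\sum_i(a_ib_i-b_i^2/4)\le\|I-A\|_F^2+\sum_ia_i^2.$$

The maximum in (6) is attained, since $g(X_b)\le\ell$. At a maximizer $b$, take $A=(I+X_b)^{-1}$. The derivative of $g(X_b)$ in $b_i$ is $a_i\ge0$, so optimality gives $b_i=2a_i$, also when $b_i=0$. Both inequalities are then equalities, which proves (6).

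For this pair let $h_i=b_iz_i'Az_i/\rho\in[0,1]$, so that $\sum_ih_i=g(X_b)$. If $X^{-i}$ omits the $i$th term of $X_b$, then $(I+X^{-i})^{-1}\succeq A$ and hence $g(X^{-i})\ge\mathrm{tr}(X^{-i}A)=g(X_b)-h_i$. Using (4) on the left and (6) on the right,

$$0\le d_\rho(S)-d_\rho(S^{-i})\le h_i-b_i^2/4.$$

The upper bounds are at most 1 and sum to $d_\rho(S)$. By part 2 of Theorem 2.1, $D_\rho\le d_\rho+t\sqrt{D_\rho}$ with probability at least $1-e^{-t^2/2}$. This implies $\sqrt{D_\rho}\le\sqrt{d_\rho}+t$. □

Problem (6) is concave and needs only kernel evaluations. Indeed, $g(X_b)=\mathrm{tr}(K_b(K_b+\rho I)^{-1})$, where $(K_b)_{ij}=\sqrt{b_ib_j}\,z_i'z_j$.

### 3.2 Deflating a New Example

We next construct a deflation which also works outside the sample. Let $q\ge0$ be the unique maximizer of $\ln\det(I+X_q)-\|q\|^2/2$. Its optimality conditions are

$$q_i=z_i'B^{-1}z_i,\qquad B=\rho I+\sum_iq_iz_iz_i'.\tag{7}$$

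Put $A_S=\rho B^{-1}$. Then $0\preceq A_S\preceq I$, the operator $I-A_S$ has finite rank, and $\|q\|^2=g(X_q)=\mathrm{tr}(I-A_S)$. We claim that

$$d_\rho\le\|q\|^2\le\tfrac43d_\rho.\tag{8}$$

The second inequality follows from (6) with $b=q$. For the first, $a_i=\|A_Sz_i\|^2/\rho\le q_i$, and so

$$d_\rho\le\|I-A_S\|_F^2+\sum_iq_ia_i=\|I-A_S\|_F^2+\mathrm{tr}(A_S-A_S^2)=\mathrm{tr}(I-A_S).\tag{9}$$

The following lemma controls the effect of removing one example. It is used here and in Section 4.

**Lemma 3.4.** *Let $\Psi$ be concave and differentiable on the positive definite matrices. Let $\mu>0$, $\theta\in\mathbb R$, and $z\ne0$, and suppose that $M,\tilde M\succ0$ satisfy*

$$\nabla\Psi(M)+\theta zz'+\mu M^{-1}=0,\qquad\nabla\Psi(\tilde M)+\mu\tilde M^{-1}=0.$$

*Then $u=z'Mz$ and $\tilde u=z'\tilde Mz$ satisfy $|1/u-1/\tilde u|\le|\theta|/\mu$.*

**Proof.** Subtract the equations and take the inner product with $M-\tilde M$. By concavity,

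$$\theta(u-\tilde u)\ge\mu\,\mathrm{tr}\big((\tilde M^{-1}-M^{-1})(M-\tilde M)\big)=\mu\sum_j(\nu_j+\nu_j^{-1}-2),$$

where $\nu_j$ are the eigenvalues of $M^{-1/2}\tilde MM^{-1/2}$. The ratio $\tilde u/u$ lies between the extreme eigenvalues, and $\nu+\nu^{-1}-2$ is convex and nonnegative. The sum is therefore at least $(u-\tilde u)^2/(u\tilde u)$, and the claim follows. □

**Lemma 3.5.** *Let $A=A_{S^{-\ell}}$ and let $z$ be a new example. Then*

$$\mathbb E\|I-A\|_F^2\le\tfrac43D_\rho,\qquad\ell\,\mathbb E\min\{1,\|Az\|^4/\rho^2\}\le\tfrac{32}9D_\rho.$$

**Proof.** The first claim follows from $\|I-A\|_F^2\le\mathrm{tr}(I-A)$, (8), and $d_\rho(S^{-\ell})\le d_\rho(S)$.

For the second, let $\tilde q_i=z_i'A_{S^{-i}}z_i/\rho$. If $z_i\neq0$, apply Lemma 3.4 on the span of $S$, with $M=A_S/\rho$, $\tilde M=A_{S^{-i}}/\rho$, $\mu=1$, $\theta=-q_i$, and

$$\Psi(M)=-\rho\,\mathrm{tr}(M)-\tfrac12\sum_{j\ne i}(z_j'Mz_j)^2.$$

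This gives $1/\tilde q_i\ge1/q_i-q_i$. Hence $\tilde q_i\le\frac85q_i$ whenever $q_i^2\le\frac38$, and in every case $\min\{1,\tilde q_i^2\}\le\frac83q_i^2$. Since $\|A_{S^{-i}}z_i\|^2/\rho\le\tilde q_i$, exchangeability bounds the quantity in the second claim by $\frac83\mathbb E\|q\|^2$. Now apply (8). □

### 3.3 Comparison with Local Rademacher Analysis

**Proposition 3.6.** *For every sample and every $\rho>0$, $d_\rho\le2n_\rho$.*

**Proof.** With $B$ from (7), put $v_i=B^{-1/2}z_i$. Then $\|v_i\|^2=q_i$ and $\sum_iq_iv_iv_i'\preceq I$. For self-adjoint $T$, it follows that

$$\sum_i(v_i'Tv_i)^2\le\sum_iq_i\,v_i'T^2v_i\le\|T\|_F^2.\tag{10}$$

Take independent uniform signs $\epsilon_i$, and let $G=\sum_i\epsilon_iv_iv_i'$ and $M=B^{-1/2}GB^{-1/2}$. The evaluation map $\mathcal EM=(z_i'Mz_i)_i$ satisfies $\mathcal E\mathcal E'=\hat K$. By the Cauchy-Schwarz inequality,

$$\|G\|_F^4=(\epsilon'\mathcal EM)^2\le\epsilon'\hat K(\hat K+\rho^2I)^{-1}\epsilon\;\big(\|\mathcal EM\|^2+\rho^2\|M\|_F^2\big).$$

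By (10) and $B\succeq\rho I$, the last factor is at most $2\|G\|_F^2$. Cancel $\|G\|_F^2$ and average over the signs to obtain $\|q\|^2\le2n_\rho$. The result follows from (8). □

The two dimensions can be far apart. For at least $m(m+1)/2$ generic points in $\mathbb R^m$, $n_\rho\to m(m+1)/2$ as $\rho\to0$, whereas $d_\rho\le m$.

## 4 Stability of the Framework

To handle unbounded data, we work with a clipped form of the gap:

$$H_\rho=\sup\Big\{\sum_i\min\{f(z_i),\alpha_i\}-\ell\,\mathbb E[f]\;:\;c\le1/\rho,\ \alpha\ge0,\ \|\alpha\|\le1\Big\}.\tag{11}$$

The supremum is over $W$ and $\alpha$, and $0\le H_\rho\le\sqrt\ell$. The triples $(WW',\mathbb E[f],\alpha)$ with $\mathbb E[f]<\infty$ form a separable metric space on which the objective is continuous, so a fixed countable family suffices.

For the maximum over a finite family, changing $z_i$ lowers the value by at most the $\alpha_i$ of the current maximizer. Part 1 of Theorem 2.1 and a monotone limit therefore give

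$$P(H_\rho>\mathbb EH_\rho+t)\le e^{-t^2/2}.\tag{12}$$

The main work is to bound the expectation.

**Lemma 4.1.** *For every distribution, $\mathbb EH_\rho\le7\sqrt{D_\rho}+\frac12$. If the feature space has dimension at most $k$, then also $\mathbb EH_\rho\le2\sqrt k+\frac12$.*

**Proof.** Fix a deterministic $A$ with $0\preceq A\preceq I$ and $I-A$ of finite rank. Put $r=\|I-A\|_F^2$ and $a(z)=\|Az\|^2/\rho$. We show that

$$\mathbb EH_\rho\le\tfrac12+\sqrt{13r+8\ell\,\mathbb E\min\{1,a(z)^2\}}.\tag{13}$$

Averaging (13) over the operator of Lemma 3.5 then proves the first claim by Jensen's inequality, because $13\cdot\frac43+8\cdot\frac{32}9<49$.

*Reductions.* Replace $z$ by zero when its norm exceeds a threshold. This does not increase $\mathbb E[f]$ or the right side of (13), and it leaves the sample unchanged with probability tending to 1 as the threshold grows. Since $H_\rho\le\sqrt\ell$, we may assume that $z$ is bounded.

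Next, restrict the columns of $W$ to increasing finite-dimensional subspaces which contain the range of $I-A$ and have dense union. The restricted suprema increase to $H_\rho$. The projections onto these subspaces commute with $A$, so they do not increase $a(z)$. We may thus assume finite dimension.

Let $p=\ell P(a(z)>1)$ and $v^2=\ell\,\mathbb E[a(z)^21_{a(z)\le1}]$. Replacing $z$ by zero when $a(z)>1$ lowers $H_\rho$ by at most the square root of the number of examples affected. We make this replacement, at an expected cost of at most $\sqrt p$.

Finally, let $h(n)$ be the expectation of (11) with $n$ examples, keeping the term $\ell\,\mathbb E[f]$. The function $h$ is nondecreasing. For $n<\ell$, a random subset of size $n$ retains on average the fraction $n/\ell$ of a clipped sum, and that sum is at most $\sqrt\ell$. Hence $h(\ell)\le h(n)+(\ell-n)_+/\sqrt\ell$ for all $n$. As $\mathbb E(\ell-N)_+=\frac12\mathbb E|N-\ell|\le\frac12\sqrt\ell$, we may use a Poisson sample at a further cost of $\frac12$.

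*Reweighting the sample.* Let $\Sigma=\mathbb E[zz']$ and $\lambda>0$. The strictly concave function

$$\sum_{i\le N}\ln(1+z_i'Mz_i)-\mathrm{tr}\big(M(\ell\Sigma+\lambda I)\big)+2\ln\det M$$

tends to $-\infty$ at the boundary of the positive definite cone and at infinity. Let $M$ be its unique maximizer, and define

$$b_i=\frac{z_i'Mz_i}{1+z_i'Mz_i},\qquad X=\frac1\lambda\Big(\ell\Sigma-\sum_i(1-b_i)z_iz_i'\Big).$$

Stationarity reads $I+X=2M^{-1}/\lambda\succ0$. Therefore

$$2g(X)=\ell\,\mathrm{tr}(M\Sigma)-\sum_ib_i.\tag{14}$$

These terms are integrable, since $g(X)$ is at most the dimension and $\sum_ib_i\le N$. Also, $\min\{f(z_i),\alpha_i\}\le(1-b_i)f(z_i)+b_i\alpha_i$. The objective in (11) is thus at most $b'\alpha-\lambda\,\mathrm{tr}(XWW')$, and

$$H_\rho\le\|b\|+\frac\lambda\rho\|X_-\|_F.\tag{15}$$

*Leaving one example out.* Let $\tilde M_i$ be the maximizer with $z_i$ removed. For $z_i\ne0$, Lemma 3.4 with $\mu=2$ and $\theta=1-b_i$ gives

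$$\frac1{z_i'\tilde M_iz_i}\le\frac{1-b_i}{b_i}+\frac{1-b_i}2\le\frac{1-b_i/2}{b_i}.$$

Hence $z_i'\tilde M_iz_i\ge b_i+b_i^2/2$, which also holds when $z_i=0$. By (3), $\mathbb E\sum_iz_i'\tilde M_iz_i=\ell\,\mathbb E\,\mathrm{tr}(M\Sigma)$. Writing $\beta^2=\mathbb E\|b\|^2$, we conclude from (14) that $\mathbb E\,g(X)\ge\beta^2/4$.

*Combining the estimates.* The definition of $X$ and the Cauchy-Schwarz inequality give

$$\mathbb E\,\mathrm{tr}(AXA)=\frac\rho\lambda\,\mathbb E\sum_ib_ia(z_i)\le\frac\rho\lambda\beta v.$$

With $\eta^2=\mathbb E\|X_-\|_F^2$, the last part of Lemma 3.2 yields

$$\beta^2/4+\eta^2\le r+\frac\rho\lambda\beta v.\tag{16}$$

Take $\lambda=2\rho$. Then (16) becomes $(\beta-v)^2+(2\eta)^2\le4r+v^2$, so the expectation of (15) is at most $\beta+2\eta\le v+\sqrt{8r+2v^2}$. Adding the costs of the reductions proves (13), since

$$\big(\sqrt p+v+\sqrt{8r+2v^2}\big)^2\le\big(\tfrac15+\tfrac13+1\big)(5p+3v^2+8r+2v^2)\le13r+8(p+v^2).$$

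For the second claim take $A=0$, so that $p=v=0$ and $r\le k$. By (16), $\beta\le2\sqrt k$ and $\eta\le\sqrt k$. Take expectations in (15) and let $\lambda\to0$. □

We can now prove the main result.

**Theorem 4.2.** *For any distribution of $(x,y)$ and any $\delta\in(0,1)$, with probability at least $1-\delta$, every projection matrix $W$ with $\omega>0$ satisfies*

$$\mathbb E[f]\ge\hat{\mathbb E}[f]-\frac{10\,\omega}{\ell}\Big(\sqrt{d_{\omega/c}(S)}+\sqrt{2\ln(2/\delta)}+2\Big).\tag{17}$$

*Here $c$ and $\omega$ are the values observed for that $W$.*

If $\omega=0$, then $\mathbb E[f]\ge\hat{\mathbb E}[f]=0$ trivially.

**Proof.** Let $\gamma=\sqrt{2\ln(2/\delta)}$ and $t_j=\gamma+j/2$. Since $\gamma/2+1/8>\ln2$, we have $e^{-t_j^2/2}\le2^{-j}\delta/2$ for $j\ge1$. Partition the scales into the deterministic intervals

$$J_j=\big\{\rho:\tfrac52(j-1)\le\sqrt{D_\rho}<\tfrac52j\big\},\qquad j\ge1.$$

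For $\rho\in J_j$, Lemma 4.1 and (12) show that

$$H_\rho\le\tfrac{35}2j+\tfrac12+t_j\tag{18}$$

fails with probability at most $e^{-t_j^2/2}$. For $j\ge2$, Lemma 3.3 shows that

$$\sqrt{d_\rho}\ge\tfrac52(j-1)-t_{j-1}\tag{19}$$

fails with probability at most $e^{-t_{j-1}^2/2}$. Both $H_\rho$ and $d_\rho$ are monotone in $\rho$. Each family of failure events is therefore nested, and the same bounds hold for its union over $J_j$. Summing over $j$, the total failure probability is at most $\delta$.

Outside these events, (19) gives $2(j-1)\le\sqrt{d_\rho}+\gamma$, which is also true for $j=1$. Substituting into (18),

$$H_\rho\le18j+\gamma+\tfrac12\le10\big(\sqrt{d_\rho}+\gamma+2\big)\qquad\text{for all }\rho>0.$$

Given $W$, take $\rho=\omega/c$. The matrix $W/\sqrt\omega$ and the vector $\alpha_i=f(z_i)/\omega$ are admissible in (11). Hence $\ell(\hat{\mathbb E}[f]-\mathbb E[f])\le\omega H_\rho$. □

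To compare with (1), note that $\omega\sqrt{d_{\omega/c}}\le c\sqrt{\mathrm{tr}(\hat K)}$ by (5), and that $\omega\le cR^2\sqrt\ell$ for bounded data. The penalty in (17) is therefore never more than 18 times that in (1). We have not optimized the constants. In the other direction there is no limit to the ratio: for data of rank $m$ we have $d_\rho\le m$, however large $c$ and $R$ may be.

## 5 Optimality for Each Distribution

The largest actual gap at scale $\rho$ is

$$\Gamma_\rho=\sup\big\{\ell(\hat{\mathbb E}[f]-\mathbb E[f]):\omega\le1,\ c\le1/\rho\big\}.$$

By homogeneity, any penalty which is valid for all $W$ with $\omega\le\omega_0$ and $c\le c_0$ must be at least $\omega_0\Gamma_{\omega_0/c_0}/\ell$. To bound $\Gamma_\rho$ from below, we first show that a centered Poisson sum of positive operators has at least half of its mean square in its positive part.

**Lemma 5.1.** *Let $V_i\succeq0$ be independent copies of an operator $V$ with bounded Frobenius norm, and let $G^*=\sum_{i\le N}V_i-\ell\,\mathbb EV$. Then $\mathbb E\|G^*_+\|_F^2\ge\frac\ell2\mathbb E\|V\|_F^2$.*

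**Proof.** The map $T\mapsto T_+$ is the projection onto a convex cone, so it is 1-Lipschitz in the Frobenius norm. By approximation, it is enough to treat matrices.

Let $\Phi(T)=\|T_+\|_F^2$, which has Lipschitz gradient $2T_+$. Mollifications of $\xi\mapsto\xi_+^2$ have nonnegative third derivative. Any function $\psi$ with $\psi'''\ge0$ satisfies $\psi(1)-\psi(-1)\ge2\psi'(0)$. Theorem 2.2 and a limit therefore give

$$\Phi(T+V)-\Phi(T-V)\ge2\langle\nabla\Phi(T),V\rangle.\tag{20}$$

Let $G_s$ and $\tilde G_t$ be independent centered sums like $G^*$, with Poisson means $s\ell$ and $t\ell$. Put $T=G_s-\tilde G_t$ and $u(s,t)=\mathbb E\Phi(T)$. Differentiating the Poisson series, with $V$ independent of $T$,

$$\partial_su=\ell\,\mathbb E\big[\Phi(T+V)-\Phi(T)-\langle\nabla\Phi(T),V\rangle\big],$$

$$\partial_tu=\ell\,\mathbb E\big[\Phi(T-V)-\Phi(T)+\langle\nabla\Phi(T),V\rangle\big].$$

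By (20), $u(s,1-s)$ is nondecreasing. Its endpoints give $\mathbb E\|G^*_+\|_F^2\ge\mathbb E\|G^*_-\|_F^2$, and these two terms sum to $\ell\,\mathbb E\|V\|_F^2$. □

**Theorem 5.2.** *For every distribution with $\|z\|\le R$, every $\ell$, and every $\rho\ge R^2$,*

$$\tfrac18\sqrt{D_\rho}-4\le\big(\mathbb E\,\Gamma_\rho^2\big)^{1/2}\le7\sqrt{D_\rho}+2.$$

**Proof.** We have $0\le\Gamma_\rho\le H_\rho$, and (12) gives $\mathbb E(H_\rho-\mathbb EH_\rho)_+^2\le2$. The upper bound follows from Lemma 4.1.

For the lower bound, we use the population form of (7). The functional

$$q\mapsto\ln\det\big(I+\rho^{-1}\ell\,\mathbb E[q(z)zz']\big)-\tfrac\ell2\mathbb E[q(z)^2]$$

is continuous and concave on the nonnegative functions in $L^2$, and tends to $-\infty$ with the norm of $q$. It therefore has a maximizer, which almost surely satisfies

$$q(z)=z'B^{-1}z,\qquad B=\rho I+\ell\,\mathbb E[q(z)zz'].$$

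Put $v=B^{-1/2}z$, $V=vv'$, and $L=\ell\,\mathbb E[q(z)^2]$. Then $\|V\|_F=q(z)\le R^2/\rho\le1$, so $L\le\ell$. Insert $A=\rho B^{-1}$ in (4) and take expectations. The calculation in (9) gives $D_\rho\le\mathrm{tr}(I-A)=L$. If $L<625$, the claimed lower bound is negative, so assume $L\ge625$.

As in (10), every fixed self-adjoint $T$ satisfies

$$\ell\,\mathbb E(v'Tv)^2\le\|T\|_F^2.\tag{21}$$

Taking $T=\mathbb EV$ and using Jensen's inequality shows that $\ell\|\mathbb EV\|_F^2\le1$.

Let $G=\sum_{i\le\ell}V_i-\ell\,\mathbb EV$ and $h=\mathbb E\|G_+\|_F^2$. Form $G^*$ from the same sequence $V_i$. Conditioning on $N$,

$$\mathbb E\|G^*-G\|_F^2\le\mathbb E|N-\ell|\,\frac L\ell+\ell\|\mathbb EV\|_F^2\le\sqrt L+1.$$

By Lemma 5.1 and $L\ge625$,

$$\sqrt h\ge\sqrt{L/2}-\big(\sqrt L+1\big)^{1/2}\ge\tfrac12\sqrt L.\tag{22}$$

The operator $G_+$ has rank at most $\ell$, so we may choose $W$ with $WW'=B^{-1/2}G_+B^{-1/2}$. For this choice,

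$$f(z)=v'G_+v,\qquad\ell(\hat{\mathbb E}[f]-\mathbb E[f])=\|G_+\|_F^2,\qquad\rho c\le\|G_+\|_F.$$

It remains to bound $\omega$. Let $G^{(i)}$ be $G$ with $V_i$ replaced by an independent copy. Then $\|G_+-G^{(i)}_+\|_F\le\sqrt2$, and so $f(z_i)\le v_i'G^{(i)}_+v_i+\sqrt2\,q(z_i)$. Since $G^{(i)}$ is independent of $v_i$, (21) and (22) give

$$(\mathbb E\omega^2)^{1/2}\le\sqrt h+\sqrt{2L}\le(1+\sqrt8)\sqrt h\le\sqrt{15h}.$$

By homogeneity, $\|G_+\|_F^2\le\Gamma_\rho(\omega^2+\|G_+\|_F^2)^{1/2}$. Taking expectations and applying the Cauchy-Schwarz inequality, $h^2\le16h\,\mathbb E\Gamma_\rho^2$. Hence $\mathbb E\Gamma_\rho^2\ge L/64\ge D_\rho/64$. □

The condition $\rho\ge R^2$ covers every case in which (1) is informative. If the right side of (1) is positive, then $\omega\ge\sqrt\ell\,\hat{\mathbb E}[f]>c_0R^2$, so $\omega/c>R^2$. Some restriction is needed, since $\Gamma_\rho=0$ when every nonzero $f$ has infinite mean.

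Theorem 5.2 concerns bounds which, like (1), hold uniformly over projections. A particular algorithm may admit a smaller penalty, as Section 6.3 illustrates.

## 6 Specializations

Let $\chi=c/(\hat{\mathbb E}[f^2])^{1/2}$, which measures the norm of the projection relative to the size of its features. The scale in (17) is $\rho=\sqrt\ell/\chi$. For fixed $\delta$ and in units of $\omega/\ell$, the penalty in (1) is at least of order $R^2\chi$, and that in (17) is of order $1+\sqrt{d_\rho}$.

### 6.1 Specialization to Decaying Spectra

Let $\lambda_j$ be the eigenvalues of the matrix $(z_i'z_j/\ell)_{ij}$ and let $\hat R=\max_i\|z_i\|$. Removing the leading eigendirections in (5) gives

$$d_\rho\le\sum_j\min\{1,\hat R^2\chi^2\lambda_j\}.$$

If $\hat R\le1$ and $\lambda_j=O(j^{-p})$ with $p>1$, the factor $\chi$ is thus replaced by $O(\chi^{1/p})$.

The gain can be larger. Suppose that $z$ has coordinates $\pm j^{-p/2}$ with independent uniform signs. Removing the first $r$ coordinates gives $d_\rho\le r+\chi^2r^{2-2p}/(p-1)^2$. For large $\chi$, this yields

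$$\sqrt{d_\rho}=O\big(\chi^{1/(2p-1)}\big).$$

The squared kernel has the population eigenvalues $2j^{-p}$, $j\ge2$, among others. As $\ell\to\infty$, $\sqrt{n_\rho}$ is therefore at least of order $\chi^{1/p}$. In this example Theorem 4.2 improves the exponent given by (2), as well as that of (1).

### 6.2 Specialization to the RBF Kernel

Consider the Radial Basis Function (RBF) kernel of width $\sigma$ on $\mathbb R^m$. Suppose that the training examples satisfy $|y_i|\le1$ and $\|x_i\|^2\le\theta\sigma^2$.

The Taylor features of degree less than $n$ span at most $n^m$ dimensions. The squared residual of $\phi(x_i)$ is the probability that a Poisson variable of mean $\|x_i\|^2/\sigma^2$ is at least $n$, which is at most $e^{2\theta-n}$. By (5), $d_\rho\le n^m+\chi^2e^{4\theta-2n}$, and hence

$$d_\rho\le\lceil2\theta+\ln\chi\rceil^m+1.$$

The dependence on the norm is polylogarithmic, even for dense methods such as kernel PLS.

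### 6.3 Specialization to SMA and SMC

After $k$ iterations of SMA or SMC, the columns of $W$ lie in the span of $k$ of the vectors $\phi(x_i)$. A compression argument, as in [9], then removes the norm for every kernel.

**Corollary 6.1.** *For any distribution, with probability at least $1-\delta$, for all $1\le k<\ell$ and all $W$ with columns in the span of $k$ training vectors $\phi(x_i)$,*

$$\mathbb E[f]\ge\hat{\mathbb E}[f]-\frac\omega\ell\left(\sqrt{2\ln\frac{k(k+1)\binom\ell k}{\delta}}+3\sqrt k+\frac12\right).$$

*For fixed $\delta$ and $\ell/k\to\infty$, the bracket is $(1+o(1))\sqrt{2k\ln(\ell/k)}$. The constant $\sqrt2$ cannot be reduced for either SMA or SMC.*

**Proof.** Fix $k$ indices and condition on their examples. Projecting the other examples onto the corresponding span does not change $f$. Apply the second part of Lemma 4.1 and (12) to these $\ell-k$ examples, and let $\rho\to0$. With probability at least $1-e^{-t^2/2}$, for every $W$ in the span, their values of $f$ sum to at most $\ell\,\mathbb E[f]+(2\sqrt k+\frac12+t)\omega$. The $k$ fixed examples contribute at most $\sqrt k\,\omega$. Assigning failure probability $\delta/(k(k+1)\binom\ell k)$ to each index set proves the bound.

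For the last claim, put $\Lambda=\ln(\ell/k)$, $m=\lfloor\ell/\Lambda^4\rfloor$, and $\mu=\ell/m$. Use the linear kernel, with $y=1$ and $x$ uniform on the standard basis of $\mathbb R^m$. Let $N_j$ count the occurrences of $e_j$. The kernel matrix consists of blocks of ones, and each deflation removes one block. When all columns are searched, both methods select the $k$ most frequent vectors. The columns of $W$ are $e_j$ for SMC and $e_j/\sqrt{N_j}$ for SMA.

Fix $\varepsilon\in(0,1)$, and put $\tau=(1-\varepsilon)\sqrt{2\Lambda}$ and $N_*=\mu+\tau\sqrt\mu$. Since $\tau\to\infty$ and $\tau=o(\mu^{1/6})$, the de Moivre-Laplace theorem [19, Chapter 1] gives $P(N_j\ge N_*)=e^{-(1+o(1))\tau^2/2}$. The expected number of such $j$, divided by $k$, tends to infinity. These events are pairwise negatively correlated, so by Chebyshev's inequality at least $k$ of them occur with probability tending to 1.

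With sums over the selected $j$, the ratio $\ell(\hat{\mathbb E}[f]-\mathbb E[f])/\omega$ equals

$$\frac{\sum_j(N_j-\mu)}{(\sum_jN_j)^{1/2}}\quad\text{for SMC},\qquad\frac{\sum_j(1-\mu/N_j)}{(\sum_j1/N_j)^{1/2}}\quad\text{for SMA}.$$

When every selected count is at least $N_*$, both are at least $\sqrt k(N_*-\mu)/\sqrt{N_*}=(1-\varepsilon-o(1))\sqrt{2k\Lambda}$. □

## 7 Conclusions

We have bounded the expected cumulative square covariance of kernel features without assuming a radius, a moment condition, or a prior norm bound. The complexity term is a quartic effective dimension which can be computed from the kernel matrix. It is never more than twice the dimension used in local Rademacher analysis and can be polynomially smaller. For each bounded distribution, at every scale where the bound of [1] is informative, it gives the size of the uniform gap up to absolute multiplicative and additive constants.

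The constants in the general upper and lower bounds are still far apart, and we have not evaluated the bounds numerically. Narrowing that gap would make Theorem 4.2 more useful for choosing the number of features on samples of moderate size.
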